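# A SHORT PROOF OF LINEAR CONVERGENCE FOR AN INEXACT PROXIMAL POINT ALGORITHM UNDER A GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu's inexact proximal point algorithm (PPA) for convex minimization solves every subproblem to one fixed relative accuracy $\eta<1$. Zhu proved that the objective values converge linearly, at an explicit rate, when the solution set is nonempty and bounded and the inverse of the subdifferential satisfies a growth condition of order $r\ge1$. We give a short proof with the same constants. It compares an inexact step with the exact one and uses the subgradient inequality twice. No preliminary convergence theorem is needed, so the boundedness assumption and the algorithm's line search safeguard can both be dropped.

For $r>1$, the same argument lowers the bound on the limiting ratio from $(1+\eta)/2$ to $\eta$. It also applies to Correa and Lemaréchal's form of the PPA whenever the inner loops of that method terminate.

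**Keywords.** Convex programming, inexact proximal point algorithm, growth condition, linear convergence.

## 1. Introduction.

Let $\varphi:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper, lower semicontinuous and convex. We study the problem

$$(\mathcal P)\qquad \text{minimize }\varphi(x)\text{ over }x\in\mathbb R^n,$$

and assume throughout that its solution set $S$ is nonempty. A closed convex constraint set $X$ is handled by taking $\varphi=f+\delta_X$, where $\delta_X$ is the indicator function. Write $\varphi^*$ for the optimal value, $|\cdot|$ for the Euclidean norm, and $d(x)=\operatorname{dist}(x,S)$. For a fixed $c>0$, put

$$\tilde\varphi(z;x)=\varphi(z)+\frac1{2c}|z-x|^2,\qquad e(x)=\min_z\tilde\varphi(z;x).\tag{1.1}$$

The exact PPA [11] moves from $x$ to the minimizer of $\tilde\varphi(\cdot;x)$. The inexact versions of Rockafellar [15] and Luque [10] demand ever greater accuracy in this subproblem. Zhu [16] instead fixes $\eta\in[0,1)$ and stops the inner loop at any $y$ with

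$$\tilde\varphi(y;x)-e(x)\le\eta\,\big(\varphi(x)-e(x)\big).\tag{1.2}$$

The rate is studied under a *growth condition*: for some $\alpha>0$, $\delta>0$ and $r\ge1$,

$$d(z)\le\alpha|w|^r\quad\text{whenever } w\in\partial\varphi(z)\text{ and }|w|\le\delta.\tag{1.3}$$

Powers with exponent $r-1=0$ are read as $1$. The main result of [16] has two parts.

**Zhu's Theorem** [16, Theorem 4 and Corollary 5]. *Assume (1.3).*

*(a) Let $x^k\in\operatorname{dom}\varphi\setminus S$ with $d(x^k)\to0$, and let $(x,y)=(x^k,\tilde y^{k+1})$ satisfy (1.2) for all large $k$. Then, for all large $k$,*

$$\frac{\varphi(\tilde y^{k+1})-\varphi^*}{\varphi(x^k)-\varphi^*}\le1-\frac{1-\eta}{2\big(1+(\alpha/c^r)\,d(x^k)^{r-1}\big)}.\tag{1.4}$$

*(b) Let $S$ be bounded, and let $\{x^k\}$ be an infinite sequence generated by algorithm PPA-1 or PPA-2 of [16], under the hypotheses made there on the line search. Then the ratios $q_k=(\varphi(x^{k+1})-\varphi^*)/(\varphi(x^k)-\varphi^*)$ satisfy*

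$$q_k\le1-\frac{1-\eta}{2(1+\alpha/c^r)}\ \text{ for all large }k,\qquad \limsup_{k\to\infty}q_k\le\frac{1+\eta}2\ \text{ if }r>1.\tag{1.5}$$

In [16], part (a) rests on a lemma relating the inner and outer residues. That lemma is derived from Güler's three-point inequality [5] and the firm nonexpansiveness of the resolvent. Part (b) requires in addition a prior proof that $d(x^k)\to0$. For this purpose each algorithm computes a "bench mark point" by a line search. Convergence is then obtained from compactness of the level sets, together with a theorem on closed algorithmic maps for PPA-1 and an analysis of Armijo steps along subsequences for PPA-2.

The closest later analyses are those of Lee and Wright [8] and Peng, Zhang and Zhang [12], who treat criterion (1.2) for composite problems without a bench mark point. They test the subproblem on the segment from $x$ to $S$, and their linear rates need at least quadratic growth of the function values. Passing to such growth from a subdifferential bound is a separate theorem, proved in [9, Theorem 3.1] by Ekeland's principle. That route also falls short of the constant in (1.4). From $\varphi-\varphi^*\ge d^2/(2\alpha)$ and $c<\alpha$, the segment test yields the factor $c/(4\alpha)$, where (1.4) with $r=1$ has the larger $c/(2c+2\alpha)$. Karimi, Nutini and Schmidt [7, Appendix G] relate the two residues for proximal gradient steps, with unspecified constants. Under a global Polyak–Łojasiewicz inequality, which corresponds to $r=1$, a better constant than Zhu's can be had by integrating a differential inequality for $e$ in the parameter $c$ [1, 3].

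Our proof measures every quantity against the decrease $D$ that the *exact* step would achieve. An inexact step achieves at least $(1-\eta)D/2$, and under (1.3) the residue is at most an explicit multiple of $D$. Moreover, (1.3) asks for a small *subgradient*, not for a point near $S$. Since $D$ controls that subgradient and tends to zero automatically, the whole preliminary convergence theory can be omitted.

Section 2 compares the inexact and exact steps, and Section 3 derives the rates. The complete proof of Zhu's theorem consists of Lemma 1, Theorem 3 and Corollary 4. Its only outside input is the existence and optimality condition of the minimizer in (1.1). Section 4 treats the algorithm of Correa and Lemaréchal [2].

## 2. Inexact and Exact Proximal Steps.

For $x\in\operatorname{dom}\varphi$, call $y$ an *$\eta$-step from $x$* if

$$\varphi(x)-\varphi(y)\ge(1-\eta)\big(\varphi(x)-e(x)\big).\tag{2.1}$$

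This is (1.2) with $\tilde\varphi(y;x)$ replaced by $\varphi(y)$, which is no larger. Hence (1.2) implies (2.1).

**Basic Inexact PPA.** Fix $c>0$, $\eta\in[0,1)$ and $x^0\in\operatorname{dom}\varphi$. As long as $x^k\notin S$, let $x^{k+1}$ be any $\eta$-step from $x^k$.

Both of Zhu's algorithms are instances of this scheme. Each finds a point $\tilde y^{k+1}$ satisfying (1.2) at $x^k$, and takes as $x^{k+1}$ the better of $\tilde y^{k+1}$ and the bench mark point. PPA-1 compares the two by $\tilde\varphi(\cdot;x^k)$, and PPA-2 by $\varphi$. In either case $\varphi(x^{k+1})\le\tilde\varphi(\tilde y^{k+1};x^k)$, which gives (2.1).

The function $\tilde\varphi(\cdot;x)$ is proper, lower semicontinuous and strongly convex, so it has a unique minimizer $p$. Set

$$w=\frac{x-p}{c},\qquad D=\varphi(x)-\varphi(p).$$

The optimality condition for $p$ is $w\in\partial\varphi(p)$ (see [14, Theorem 23.8]), that is,

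$$\varphi(z)\ge\varphi(p)+\langle w,z-p\rangle\quad\text{for all }z.\tag{2.2}$$

When $x=x^k$ we write $p^k$, $w^k$ and $D_k$.

**Lemma 1 (comparison with the exact step).** *If $y$ is an $\eta$-step from $x$, then*

$$c|w|^2\le D\le\frac2{1-\eta}\big(\varphi(x)-\varphi(y)\big),\tag{2.3}$$

$$\varphi(x)-\varphi^*\le D+|w|\,d(p).\tag{2.4}$$

*Along any infinite sequence generated by the basic inexact PPA, $D_k\to0$ and $w^k\to0$.*

**Proof.** Taking $z=x$ in (2.2) gives $D\ge c|w|^2$. Hence

$$\varphi(x)-e(x)=D-\frac c2|w|^2\ge \frac D2,$$

and (2.1) completes (2.3). Taking for $z$ the point of $S$ nearest to $p$ gives $\varphi(p)-\varphi^*\le|w|\,d(p)$, which is (2.4).

By (2.3), the values $\varphi(x^k)$ are nonincreasing. They are bounded below, so their successive differences tend to zero. By (2.3) again, so do $D_k$ and $w^k$. $\square$

The lemma also recovers the convergence results [16, Propositions 1 and 2], which do not assume (1.3). We record this for completeness; nothing later depends on it.

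**Proposition 2 (convergence without the growth condition).** *If $S$ is bounded, then every infinite sequence generated by the basic inexact PPA satisfies $\varphi(x^k)\to\varphi^*$ and $d(x^k)\to0$.*

**Proof.** If one level set of a closed proper convex function is nonempty and bounded, then all are bounded [14, Corollary 8.7.1]. The points $x^k$ and $p^k$ therefore lie in the compact set $\{\varphi\le\varphi(x^0)\}$. By Lemma 1, $\varphi(x^k)-\varphi^*\le D_k+|w^k|\,d(p^k)\to0$. Lower semicontinuity places every cluster point of $\{x^k\}$ in $S$, so $d(x^k)\to0$. $\square$

## 3. Rate of Convergence under the Growth Condition.

We first estimate a single step and then pass to the sequence.

**Theorem 3 (rate of one inexact step).** *Assume (1.3). If $y$ is an $\eta$-step from $x$ and $|w|\le\delta$, then*

$$\varphi(y)-\varphi^*\le\Big(1-\frac{1-\eta}{2(1+a)}\Big)\big(\varphi(x)-\varphi^*\big),\qquad\text{where } a=\frac\alpha c|w|^{r-1}.\tag{3.1}$$

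*If $d(x)\le c\delta$, then $|w|\le\delta$ holds automatically and $a\le(\alpha/c^r)\,d(x)^{r-1}$.*

**Proof.** By (1.3) and the first inequality in (2.3),

$$|w|\,d(p)\le\alpha|w|^{r+1}=a\,c|w|^2\le aD.$$

So (2.4) and the second inequality in (2.3) give

$$\varphi(x)-\varphi^*\le(1+a)D\le\frac{2(1+a)}{1-\eta}\big(\varphi(x)-\varphi(y)\big),\tag{3.2}$$

which is (3.1). Finally, $c|w|=|x-p|\le d(x)$, since otherwise the point of $S$ nearest to $x$ would give $\tilde\varphi(\cdot;x)$ a smaller value than $p$ does. This proves the last assertion. $\square$

Part (a) of Zhu's theorem is the case $(x,y)=(x^k,\tilde y^{k+1})$. It holds as soon as (1.2) is satisfied and $d(x^k)\le c\delta$.

**Corollary 4 (linear convergence).** *Assume (1.3). Every infinite sequence generated by the basic inexact PPA satisfies (1.5), and $d(x^k)\to0$.*

**Proof.** By Lemma 1, $w^k\to0$. Once $|w^k|\le\min\{\delta,1/c\}$, Theorem 3 applies with $a_k=(\alpha/c)|w^k|^{r-1}\le\alpha/c^r$. If $r>1$, then $a_k\to0$. This gives (1.5). For the same $k$,

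$$d(x^k)\le|x^k-p^k|+d(p^k)\le c|w^k|+\alpha|w^k|^r\to0.\qquad\square$$

Corollary 4 contains part (b), so the proof of Zhu's theorem is complete. We have used neither the boundedness of $S$ nor any property of the bench mark points.

The exact step serves only for comparison, so its parameter need not equal $c$. A smaller parameter improves the second estimate in (1.5).

**Proposition 5 (limiting ratio for $r>1$).** *If (1.3) holds with $r>1$, then every infinite sequence generated by the basic inexact PPA satisfies $\limsup_k q_k\le\eta$. For each $\eta\in(0,1)$, equality holds in an example whose steps all satisfy (1.2).*

**Proof.** Fix $t\in(0,c)$. In this paragraph, define $p$, $w$ and $D$ with $t$ in place of $c$, leaving $e$ unchanged. Then (2.2) gives $D\ge t|w|^2$ and (2.4) as before. Since $e(x)\le\varphi(p)+t^2|w|^2/(2c)$, every $\eta$-step $y$ from $x$ satisfies

$$\varphi(x)-\varphi(y)\ge(1-\eta)\Big(1-\frac t{2c}\Big)D.$$

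Hence $D_k\to0$ and $w^k\to0$. For large $k$, (1.3) and (2.4) now give

$$\varphi(x^k)-\varphi^*\le\Big(1+\frac\alpha t|w^k|^{r-1}\Big)D_k.$$

Therefore $\limsup_k q_k\le1-(1-\eta)\big(1-t/(2c)\big)$. Let $t\to0$.

For the example, take $\varphi(x)=|x|$ on $\mathbb R$. It satisfies (1.3) for all $\alpha$ and $r$ when $\delta<1$. For $0<x\le c$ we have $e(x)=x^2/(2c)$, and so

$$\tilde\varphi(\eta x;x)=\eta x+(1-\eta)^2e(x)\le\eta\varphi(x)+(1-\eta)e(x).$$

Thus $x^k=c\eta^k$ satisfies (1.2) at every step, and $q_k=\eta$. $\square$

## 4. Application to Correa and Lemaréchal's PPA.

Fix $\kappa>1$ and $\mu\in(0,1)$. In the method of [2, Algorithm 3.3], as stated in [16, Section 6], the inner loop at $x\in\operatorname{dom}\varphi$ accepts $y$ when

$$\varphi(z)\ge\varphi(x)+\langle g,z-x\rangle-\varepsilon\quad\text{for all }z,\tag{4.1}$$

where

$$g=\frac{x-y}c,\qquad\varepsilon=\kappa\big[\varphi(x)-\varphi(y)-\mu c|g|^2\big].$$

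Termination of the inner loop is treated in [2]; here we consider only the accepted points. Robinson [13] proved linear convergence for a class of such $\varepsilon$-subgradient descent methods under (1.3) with $r=1$.

**Proposition 6 (rate for Correa and Lemaréchal's PPA).** *Every accepted point is an $\eta$-step with $1-\eta=\min\{1/\kappa,\,2\mu\}$. Consequently, under (1.3), the results of Section 3 apply with this $\eta$ to every infinite sequence of nonoptimal iterates of the method.*

**Proof.** Taking $z=x$ in (4.1) shows that $\varepsilon\ge0$. Adding $|z-x|^2/(2c)$ to (4.1) and minimizing both sides over $z$ gives $\varphi(x)-e(x)\le\varepsilon+\frac c2|g|^2$. Therefore

$$\varphi(x)-\varphi(y)=\frac\varepsilon\kappa+\mu c|g|^2\ge(1-\eta)\Big(\varepsilon+\frac c2|g|^2\Big)\ge(1-\eta)\big(\varphi(x)-e(x)\big).\qquad\square$$

This implies the estimates of [16, Proposition 6]. The proof given there covers $\mu>1/2$ and yields the smaller value $1-\eta=\big(\kappa+1/(2\mu-1)\big)^{-1}$.

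**Acknowledgments.** The theorem, its constants, and the idea of reducing (4.1) to a relative decrease condition are due to Zhu [16]. The individual inequalities used above are known. Güler's inequality is a rewriting of (2.2), and our two uses of (2.2) correspond to Zhu's two uses of it. The bound $\varphi(p)-\varphi^*\le aD$ is the usual argument for the exact PPA under an error bound; compare [4, 9]. The bound $\varphi(x)-e(x)\ge D/2$ has a familiar counterpart for the model subproblem in bundle methods [6, Chapter XV]. Deducing small steps from sufficient decrease is standard; see [12, Lemma 3] for criterion (1.2). The contribution of this note is to organize the proof around $D$ and $w$, so that these facts alone give Zhu's theorem in full.
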